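# Model-Free Preference Learning via Human Response Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary choice says little about a preference once that preference is strong. Li et al. (2024) showed that response times fill this gap in the EZ diffusion model, and conjectured that they also do so in models that have no closed-form solution. We prove a quantitative form of this conjecture for monotone accumulation models. This class contains diffusions with arbitrary time-varying barriers, races, nonlinear leaky competing accumulators, and linear ballistic accumulators. Our main theorem is a lower bound, with a sharp constant, on how fast the distribution of a timed response moves with the preference. It holds for any number of accumulators and any shape of barrier, and the information it guarantees can be extracted by ranking responses, with no model fitted. For regular models and strong preferences, ranks retain a constant fraction of the Fisher information in the human's entire evidence path, whereas exponentially many choices are needed to learn anything. We also give a tuning-free algorithm for best-arm identification under a time budget. For every diffusion with a continuous symmetric collapsing barrier, its worst-case error exponent is within a universal constant of that of an oracle who knows the model and watches the evidence accumulate.

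## 1 Introduction

Many interactive systems learn what a person wants from binary choices. Choices are informative near indifference and nearly useless far from it. In the online retailer example of Li et al. [1], a user skips almost every product, so the choices do not reveal which product came closest to being bought. The time taken to skip can reveal this.

Li et al. [1] made the idea precise for the difference-based EZ diffusion model (dEZDM), in which Brownian motion runs between two fixed symmetric barriers. There, the ratio of the expected choice to the expected decision time is proportional to the utility difference. Later guarantees also rest on formulas for a specified model [2, 3, 4]. However, psychologists use many other models: barriers collapse [6], parameters vary across trials [7], and several accumulators race, leak, and inhibit one another [8, 9]. A deployed system does not know which model describes its user. Li et al. [1, appendix B.3] conjectured that the benefit of response times extends to such models.

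Two difficulties arise. First, most of these models have no tractable likelihood or moments. Second, even if a response is informative, a learner who does not know the model may be unable to decode it.

We address both by using only the *order* of responses: a fast "no" ranks lowest, followed by a slow "no", a slow "yes", and a fast "yes". Our main result (theorem 3.1) is a lower bound on how quickly responses move along this order as the preference changes. It has three consequences.

- **A universal information bound.** Consider any model without leak or trial variability whose decision time has no atoms. The rank of a response carries Fisher information at least $\tau/(3\pi)$, where $\tau$ is the lower quartile of the decision time. Leak and variability in drift or starting point replace $\tau$ by an explicit function of $\tau$.
- **Strong preferences.** In regular models, the information at utility difference $u$ is at least of order $1/|u|$. With one accumulator, this is asymptotically at least 84% of the information in the whole evidence path. With an arbitrary bounded random non-decision time, it is at least of order $|u|^{-4}$. Learning from choices alone needs exponentially many samples in $|u|$.
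- **Bandit learning.** A rank-based elimination algorithm attains, up to constants, the error exponent of an oracle that observes the evidence itself. Section 5 gives the conditions, which include the dEZDM.

**In summary, the value of response times does not depend on the EZ model, and a learner needs no model to collect it.**

Section 2 defines the models. Section 3 gives the information bounds and a utility estimator. Section 4 presents the bandit algorithm, section 5 shows that it is optimal, and section 6 discusses limitations. Appendix B reviews earlier work, and appendix C contains all proofs.

*Nomenclature*: Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. A set is an *up-set* if it contains every point above any of its points; *down-sets* are defined likewise. We set $\operatorname{sgn}(0)=0$.

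## 2 Problem setting and preliminaries

**Monotone accumulation models.** As in [1], a query $x\in\mathbb R^d$ is the difference of two arms, and its utility difference is $u_x=x^\top\theta^*$. Given a query with utility difference $u$, the human first spends a non-decision time $t_{\rm nd}>0$. An evidence vector $Y_s\in\mathbb R^m$ then evolves as

$$
Y_s=y_0(G)+\int_0^s\big[f(r,Y_r)+f_0(G)+u\mathbf 1\big]\,dr+\Sigma W_s. \tag{1}
$$

Here $W$ is a standard vector Brownian motion. The independent standard Gaussian vector $G$ produces trial variability in the starting point and the drift. We assume the following.

- **(M1) Dynamics.** The function $f$ is measurable, Lipschitz in $y$ uniformly in $r$, and $f(\cdot,0)$ is bounded. Each $f_i$ is non-decreasing in $y_j$ for $j\ne i$. The *net leak* $L$ is a constant with $|f_i(r,y+\alpha\mathbf 1)-f_i(r,y)|\le L|\alpha|$ for all $i,r,y,\alpha$.
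- **(M2) Noise.** The matrix $\Sigma$ has nonnegative entries and rows of norm at most $1$. Each coordinate of $y_0$ is non-decreasing and $\zeta$-Lipschitz. Each coordinate of $f_0$ is non-decreasing and $\eta$-Lipschitz.
- **(M3) Stopping rule.** The regions $R_+,R_-\subset[0,T]\times\mathbb R^m$ are closed, where $0<T\le\infty$. Each time slice of $R_+$ is an up-set, and each time slice of $R_-$ is a down-set.

The decision time $t$ is the first $s$ with $(s,Y_s)\in R_+\cup R_-$. The choice is $c=1$ if $(t,Y_t)\in R_+$, and $c=-1$ otherwise. If neither region is reached, then $c=0$ and $t=T$. The learner observes $c$ and $t_{\rm RT}=t_{\rm nd}+t$, and hence the *signed speed*

$$S=c/t_{\rm RT}.$$

We write $\mathbb P_u$ and $\mathbb E_u$ for probability and expectation at utility difference $u$. The class includes these models.

1. *Diffusions with general barriers.* Take $m=1$, $f=0$, and any continuous upper and lower barriers. Then $L=0$. Constant symmetric barriers give the dEZDM.
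2. *Races and leaky competing accumulators* [8]. Two activities follow $dA_i=(I\pm u-\ell A_i-w\phi(A_{3-i}))\,ds+dW_i$, where $\ell,w\ge0$ and $\phi$ is non-decreasing and $1$-Lipschitz. The first to reach a threshold wins. Take $Y=(A_1,-A_2)$ and $L=\max\{\ell,w\}$.
3. *Trial variability.* Gaussian drifts and uniform starting points [7] satisfy (M2), because a uniform variable is an increasing Lipschitz function of a Gaussian. Taking $m=2$ and $\Sigma=0$ gives the linear ballistic accumulator [9].

We also allow *mixtures*. Before each episode, a model $\omega$ is drawn independently of the query and of the past, with $L,\eta,\zeta$ common to all models. This covers random non-decision times, random barriers, and lapses of attention.

The dynamics enter our main inequality only through the non-decreasing function

$$
\gamma(\tau)=\big[\lambda(\tau)+(\eta+\zeta\lambda(\tau))^2\big]^{-1/2},\qquad \lambda(\tau)=1/\tau+L. \tag{2}
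$$

Without leak or trial variability, $\gamma(\tau)^2=\tau$.

**The oracle benchmark.** Let $\nu$ be the shortest solution of $\Sigma\nu=\mathbf 1$, and let $\Gamma=\|\nu\|^2$, with $\Gamma=\infty$ if there is no solution. The *oracle* knows the model and observes $G$ and the input $W_s+us\nu$ until the decision. It can therefore reconstruct the whole evidence path. By Girsanov's theorem, its Fisher information about $u$ is $\Gamma\,\mathbb E_u[t]$. We have $\Gamma=1$ in example 1 and $\Gamma=2$ in example 2. In the dEZDM, this information is the weight $\mathbb E[t]$ that appears in [1, section 3.2].

**Learning objective: Best-arm identification with a fixed time budget.** We use the retailer setting of [1]. Each arm $z$ in a finite set $\mathcal Z$ can be compared with a reference option $\mathbf 0$, giving utility difference $u_z=z^\top\theta^*$. The learner has total interaction time $B$ and may withdraw an unanswered query. It must recommend an arm $\widehat z$, and aims to find the unique best arm $z^*$. It knows neither $\theta^*$ nor any part of the model, including $t_{\rm nd}$.

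## 3 Utility estimation

### 3.1 A universal sensitivity inequality

Fix one model, a utility difference $v$, and a time $\tau>0$. Let $e_\pm=\mathbb P_v[c=\pm1,\ t<\tau]$ be the probabilities of an early "yes" and an early "no". Define

$$
D(p)=\big[p(1-p)-p\,e_--(1-p)\,e_+\big]_+ .
$$

**Theorem 3.1 (Sensitivity of timed responses).** *Consider any monotone accumulation model, any $u,v\in\mathbb R$, and any $\tau>0$. Let $A$ be an open or closed upper half-line. Then*

$$
\operatorname{sgn}(u-v)\big(\mathbb P_u[S\in A]-\mathbb P_v[S\in A]\big)\ \ge\ \frac{\kappa}{1+\kappa}\,D\big(\mathbb P_v[S\in A]\big),
\qquad \kappa=\sqrt{8/\pi}\;\gamma(\tau)\,|u-v| .
$$

The proof is in appendices C.1 to C.3. To interpret the result, take $\tau$ to be a low quantile of the decision time, so that $D(p)\approx p(1-p)$. Every threshold on the signed speed then responds to $u$ at least as steeply as a logistic curve with coefficient about $\sqrt{8/\pi}\,\gamma(\tau)$. A choice is the threshold $0$, at which $p(1-p)$ vanishes for strong preferences. Response times let the learner move the threshold to the median, where $p(1-p)=1/4$.

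The constant $\sqrt{8/\pi}$ is sharp. Let a human with evidence $us+W_s$ report its sign at the fixed time $\tau$, and take $v=0$ and $A=(0,\infty)$. As $u\downarrow0$, both sides are asymptotic to $u\sqrt{\tau/(2\pi)}$. This example also shows that the conjecture of [1] needs a qualification, since a constant response time adds nothing. Proposition 3.3(a) shows that atoms of the decision time are the only obstruction within a single model.

### 3.2 The information in ranks

The learner does not need to locate the median, because it can compare responses directly. For independent responses $S\sim\mathbb P_u$ and $S'\sim\mathbb P_v$, let

$$\mu(u,v)=\mathbb E\big[\operatorname{sgn}(S-S')\big].$$

For a mixture, let $D_\omega$ be the function $D$ of model $\omega$. Draw $(\omega,S)$ and $S'$ independently, both at utility difference $v$, and define the *overlap*

$$
\beta_v(\tau)=\mathbb E\Big[D_\omega\big(\mathbb P[S>S'\mid\omega,S']\big)+D_\omega\big(\mathbb P[S\ge S'\mid\omega,S']\big)\Big].
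$$

**Theorem 3.2 (Rank comparisons).** *For every mixture of monotone accumulation models, all $u,v$, and all $\tau>0$,*

$$
\operatorname{sgn}(u-v)\,\mu(u,v)\ \ge\ \beta_v(\tau)\frac{\kappa}{1+\kappa}\ \ge\ 0.6\,\beta_v(\tau)\min\{1,\gamma(\tau)|u-v|\}.
$$

The overlap can be bounded from the distribution of the decision time alone. Let

$$q=\mathbb P_v[t<\tau],\qquad Q_v(w)=\sup_{0\le s\le\infty}\mathbb P_v[s\le t\le s+w].$$

**Proposition 3.3 (Bounds on the overlap).**

*(a) For a single model, $\beta_v(\tau)\ge\frac13(1-2q)_+^{3/2}-Q_v(0)$.*

*(b) Suppose that only $t_{\rm nd}$ is random, with any distribution on an interval of length $\ell$. If $q\le1/8$ and $Q_v(w)\le1/12$ for some $w>0$, then $\beta_v(\tau)\ge\frac{3}{128}\frac{w}{w+\ell}$.*

*(c) If a fraction $\alpha$ of the trials is replaced by trials from other models, such as lapses, the overlap is at least $(1-\alpha)^2$ times its former value.*

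Define the *rank information* by

$$
\mathcal J(v)=3\liminf_{u\to v}\big(\mu(u,v)/(u-v)\big)^2 .
$$

In the absence of ties, this is the efficacy of the Wilcoxon test. The centered rank $\mathbb E[\operatorname{sgn}(S-S')\mid S]$ has mean $\mu(u,v)$, and its variance at $u=v$ is at most $1/3$. By the Cramér–Rao inequality, $\mathcal J$ is therefore a lower bound on the Fisher information of a response whenever the latter exists. Theorem 3.2 gives

$$
\mathcal J(v)\ \ge\ \frac{24}{\pi}\,\beta_v(\tau)^2\,\gamma(\tau)^2. \tag{3}
$$

In particular, take a single model with atomless decision time, and let $\tau$ be its lower quartile. Then $\beta_v(\tau)^2\ge1/72$, and so $\mathcal J(v)\ge\gamma(\tau)^2/(3\pi)$.

### 3.3 Queries with strong preferences

Call a model *regular* if:

- $\eta=\zeta=0$ and $\Gamma<\infty$;
- the starting point $(0,y_0)$ lies outside $R_+\cup R_-$;
- $R_+$ is nonempty and moves at bounded speed. That is, for some $\Lambda$, $(s,y)\in R_+$ implies $(s',y+\Lambda|s-s'|\mathbf 1)\in R_+$ for all $s'\in[0,T]$.

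Let $a=\min\{\alpha:(0,y_0+\alpha\mathbf 1)\in R_+\}$, which is positive and finite. In the dEZDM, $a$ is the barrier. We state the result for $v\to+\infty$. The case $v\to-\infty$ is symmetric, with $R_-$ in place of $R_+$.

**Theorem 3.4 (Response times versus choices).** *In every regular model, the following hold as $v\to\infty$.*

*(a) With a fixed non-decision time, $\liminf v\,\mathcal J(v)\ge 8a/(3\pi)$. If $T<\infty$, then $v\,\mathbb E_v[t]\to a$, and so*

$$
\liminf_{v\to\infty}\ \frac{\mathcal J(v)}{\Gamma\,\mathbb E_v[t]}\ \ge\ \frac{8}{3\pi\Gamma}\ >\ \frac{0.84}{\Gamma}.
$$

*(b) With any bounded random non-decision time, $\liminf v^4\mathcal J(v)>0$.*

*(c) There is $b>0$ such that $\mathbb P_v[c\ne1]\le e^{-bv}$ for all large $v$.*

This is our quantitative form of the conjecture in [1]. By (c), any $n$ choices at utility differences of at least $v$ all equal $1$ with probability at least $1-ne^{-bv}$. A choice-only learner therefore needs exponentially many queries to distinguish such instances. By (a) and (b), the information in ranks decays only polynomially.

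### 3.4 A rank estimator of the preference vector

Let $x_1,\dots,x_{2n}$ be i.i.d. queries from any distribution on $\mathbb R^d$, each answered once. We use a paired version of Han's maximum rank correlation estimator [13]:

$$
\widehat\theta_{\rm rank}\in\arg\max_\theta\sum_{i=1}^n\operatorname{sgn}(S_{2i}-S_{2i-1})\operatorname{sgn}\big((x_{2i}-x_{2i-1})^\top\theta\big).
$$

We say that $\theta$ *misorders* $(x,x')$ if $\operatorname{sgn}((x-x')^\top\theta)\ne\operatorname{sgn}(u_x-u_{x'})$.

**Theorem 3.5 (Non-asymptotic error of $\widehat\theta_{\rm rank}$).** *Suppose that $\beta_{u_x}(\tau)\ge\beta>0$ for almost every query $x$. With probability at least $1-\delta$,*

$$
\mathbb E_{x,x'}\Big[\min\big\{|u_x-u_{x'}|,\,1/\gamma(\tau)\big\}\,1\{\widehat\theta_{\rm rank}\text{ misorders }(x,x')\}\Big]\le\frac{C}{\beta\,\gamma(\tau)}\sqrt{\frac{d+\log(1/\delta)}{n}} .
$$

*Here $x,x'$ are fresh queries and $C$ is a universal constant.*

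For example, take a regular model with all $u_x\in[U,2U]$ and $U$ large. Appendix C.5 shows that we may use $\tau=a/(4U)$ and $\beta=1/4$. The bound is then of order $\sqrt{Ud/n}$.

## 4 Interactive learning algorithm

Algorithm 1 adapts Sequential Halving [14] in two ways. It gives each surviving arm the same amount of *time*, and it compares arms by sign tests. Equal time is the natural allocation because a faster response is both cheaper and less informative. The algorithm has no hyperparameters.

> **Algorithm 1: Rank-based successive elimination**
>
> **Input:** arm space $\mathcal Z$ and time budget $B$. Set $\mathcal Z_1=\mathcal Z$ and $K=\lceil\log_2|\mathcal Z|\rceil$.
>
> **For** each phase $k=1,\dots,K$:
>
> 1. Query each $z\in\mathcal Z_k$ repeatedly for time $B/(K|\mathcal Z_k|)$. Record the signed speeds $S_{z,1},\dots,S_{z,n_z}$ of the completed responses.
> 2. For each pair $z,z'$, compute $\sum_{i\le\min\{n_z,n_{z'}\}}\operatorname{sgn}(S_{z,i}-S_{z',i})$. Arm $z$ loses if the sum is negative, and $z'$ loses if it is positive. Otherwise, pick either arm as the loser.
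> 3. Let $\mathcal Z_{k+1}$ be the $\lceil|\mathcal Z_k|/2\rceil$ arms with the fewest losses.
>
> **Output:** the single arm $\widehat z\in\mathcal Z_{K+1}$.

For the analysis only, choose any times $\tau_z>0$ and define

$$
\bar t_z=\inf\{r>0:\mathbb E_{u_z}[e^{t_{\rm RT}/r}]\le e\},\qquad
\rho_z=\frac{\beta_{u_z}(\tau_z)^2\,\gamma(\tau_z)^2}{\bar t_z}.
$$

Thus $\bar t_z$ is the time scale of a response. By (3), $\rho_z$ measures the guaranteed information per unit of time. Let $\Delta_i$ be the utility gap between the best and the $i$-th best arm, and let $\bar\gamma=\max_z\gamma(\tau_z)$. Define

$$H=\max_{2\le i\le|\mathcal Z|}\ i\,\max\{\Delta_i^{-2},\bar\gamma^2\}.$$

**Theorem 4.1 (Error of algorithm 1).** *For every mixture of monotone accumulation models,*

$$
\mathbb P[\widehat z\ne z^*]\ \le\ 40K\exp\Big(-\frac{B\,\min_z\rho_z}{90\,KH}\Big).
$$

## 5 Optimality results

We now compare algorithm 1 with the oracle. For a single model, let

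$$\rho_z^*=\frac{\mathbb E_{u_z}[t]}{\mathbb E_{u_z}[t]+t_{\rm nd}}$$

be the fraction of time that the human spends accumulating evidence. We set $\rho_z^*=1$ if the mean is infinite.

**Theorem 5.1 (Lower bound for the oracle).** *Fix a model with $\Gamma<\infty$, one-hot arm features, $u_0\in\mathbb R$, and $H_0>0$. There are $|\mathcal Z|$ instances, each with $\max_{i\ge2} i\Delta_i^{-2}\le H_0$ and all utilities within $\sqrt{|\mathcal Z|/H_0}$ of $u_0$, with the following property. On at least one of them, any given oracle strategy has*

$$
\mathbb P[\widehat z\ne z^*]\ \ge\ \frac14\exp\Big(-\frac{4\Gamma B\,\max\rho_z^*}{H_0\log_2|\mathcal Z|}\Big),
$$

*where the maximum is over the arms of these instances.*

**Theorem 5.2 (Ranks match the oracle).** *The times $\tau_z$ can be chosen so that $\rho_z\ge c_0\rho_z^*$ in each of the following cases.*

*(a) The evidence is $us+W_s$ and the barriers are $\pm a(s)$, where $a$ is continuous, nonnegative and non-increasing on $[0,\infty)$, with $a(0)>0$. Here $c_0>0$ is a universal constant, valid for all barriers, utilities, and non-decision times.*

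*(b) The model is regular, $T<\infty$, and $u_z$ is sufficiently large. Here $c_0>0$ depends on the model, but not on $u_z$ or $t_{\rm nd}$.*

In both cases $\mathbb E_u[t]$ is continuous in $u$. For large $H_0$, the instances of theorem 5.1 therefore have $H\le H_0$ and nearly equal values of $\rho_z^*$. The worst-case error exponent is then of order

$$
\frac{\mathbb E[t]}{\mathbb E[t]+t_{\rm nd}}\cdot\frac{B}{H_0\log|\mathcal Z|}
$$

both for the oracle and for algorithm 1. Case (a) includes the dEZDM, for which [1] evaluated bandit performance by simulation.

## 6 Conclusion and future work

In monotone accumulation models, a timed response carries an amount of information that can be bounded below using the distribution of the decision time and three constants. Ranks recover this information, and they suffice for order-optimal best-arm identification in the cases of section 5.

Our results have limitations. A query must affect the human only through its utility difference. This fails if reading time depends on the query, and response times were indeed unhelpful on one text annotation dataset in [12]. Accumulators reflected at zero and circuits with negative feedback loops between accumulators are not covered. Algorithm 1 does not share information across arms through their features, and $\widehat\theta_{\rm rank}$ requires a non-convex optimization. We also report no experiments, so the practical size of the constants remains to be measured.

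## References

[1] S. Li, Y. Zhang, Z. Ren, C. Liang, N. Li, and J. A. Shah. Enhancing preference-based linear bandits via human response time. NeurIPS, 2024. arXiv:2409.05798.

[2] A. Sawarni, S. Sarmasarkar, and V. Syrgkanis. Preference learning with response time: Robust losses and guarantees. arXiv:2505.22820.

[3] F. Echenique, A. Fallah, and M. I. Jordan. A general framework for estimating preferences using response time data. arXiv:2507.20403.

[4] F. Echenique, A. Fallah, B. Huang, and M. I. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.

[5] D. Fudenberg, W. Newey, P. Strack, and T. Strzalecki. Testing the drift-diffusion model. *PNAS*, 2020.

[6] D. Fudenberg, P. Strack, and T. Strzalecki. Speed, accuracy, and the optimal timing of choices. *American Economic Review*, 2018.

[7] R. Ratcliff and G. McKoon. The diffusion decision model. *Neural Computation*, 2008.

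[8] M. Usher and J. L. McClelland. The time course of perceptual choice: The leaky, competing accumulator model. *Psychological Review*, 2001.

[9] S. D. Brown and A. Heathcote. The simplest complete model of choice response time. *Cognitive Psychology*, 2008.

[10] C. Alós-Ferrer, E. Fehr, and N. Netzer. Time will tell: Recovering preferences when choices are noisy. *Journal of Political Economy*, 2021.

[11] J.-M. Benkert, S. Liu, and N. Netzer. Time is knowledge: Response times in binary response models. arXiv:2408.14872.

[12] T. Kaufmann, Y. Metz, D. Keim, and E. Hüllermeier. ResponseRank: Data-efficient reward modeling through preference strength learning. arXiv:2512.25023.

[13] A. K. Han. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 1987.

[14] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

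[15] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[16] L. D. Pitt. Positively correlated normal variables are associated. *Annals of Probability*, 1982.

[17] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the AMS*, 1994.

[18] J. Ding and E. Mossel. Mixing under monotone censoring. *Electronic Communications in Probability*, 2014.

[19] Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685.

[20] S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 2018.

[21] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *GAFA*, 1993.

[22] M. Levakova, M. Tamborrino, L. Kostal, and P. Lansky. Presynaptic spontaneous activity enhances the accuracy of latency coding. *Neural Computation*, 2016.

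[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Broader impacts

Rank methods reduce the effort needed to personalize a system. They also imply that anyone who holds timestamps can infer the strength of a user's preferences without modeling that user. Timing data should therefore be treated as sensitive.

## B Literature review

### B.1 Estimation within a specified model

Sawarni et al. [2] extend [1] to general reward classes under the EZ model. Echenique et al. [3] estimate preferences in any model for which the ratio $\mathbb E[c]/\mathbb E[t]$ lies in, or is well approximated by, a given function class. Echenique et al. [4] treat heterogeneous drifts with a common barrier. Fudenberg et al. [5] estimate a one-dimensional diffusion with an unknown barrier from choice probabilities conditional on time. In neural coding, the Fisher information of a first-passage time has been computed for particular processes [22]. We know of no earlier lower bound that is uniform over nonlinear dynamics and stopping rules.

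### B.2 Ordinal uses of response times

The order from fast "no" to fast "yes" is not new. Alós-Ferrer et al. [10] and Benkert et al. [11] use it to determine what is identified from exact response distributions. Kaufmann et al. [12] train reward models on response-time ranks and evaluate them empirically. Our contribution is to bound how much information this order carries.

### B.3 Mathematical tools

Deducing the steepness of a monotone probability from isoperimetry goes back to Margulis; see [21]. The difficulty here is that ordinary isoperimetry also counts the boundary of the early-decision events, where the preference has had little time to act. Lemma C.2 excludes that part of the boundary. Its proof combines the covariance interpolation behind Pitt's inequality [16] with the semigroup gradient bound used by Ledoux [17]. It is a Gaussian relative of the directed isoperimetric inequality of [20]. On the hypercube, combining a directed inequality with positive correlation to obtain expansion inside a monotone set is due to Ding and Mossel [18] and was developed in [19]. The bandit arguments adapt [14] and the gap-flipping instances of [15].

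## C Proofs

### C.1 A change in preference dominates a change in noise

We perturb the noise $(G,W)$ by $(\chi,h)$, where $h_s=\int_0^s\dot h_r\,dr$. Write $\|(\chi,h)\|^2=\|\chi\|^2+\|\dot h\|_{L^2}^2$. Call the perturbation *positive* if $\chi\ge0$ and $\dot h\ge0$.

**Lemma C.1.** *Let $Y$ solve (1) with $(u,G,W)$, and let $Y'$ solve it with $(u+\epsilon,G+\chi,W+h)$, where $\epsilon\ge0$.*

*(a) If $(\chi,h)$ is positive, then $Y'_s\ge Y_s+\epsilon\mathbf 1/\lambda(s)$ for all $s\ge0$, with $1/\lambda(0)=0$.*

*(b) If $\|(\chi,h)\|\le\epsilon\gamma(\tau)$, then $Y'_s\ge Y_s$ for all $s\ge\tau$.*

*Proof.* Mollifying $f$ in $y$ preserves (M1), and the solutions converge locally uniformly. We may therefore assume that $f$ is continuously differentiable in $y$. The difference $Z=Y'-Y$ satisfies

$$
\dot Z_r=M_rZ_r+\delta f_0+\epsilon\mathbf 1+\Sigma\dot h_r,\qquad Z_0=\delta y_0 .
$$

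Here $M_r=\int_0^1D_yf(r,Y_r+\alpha Z_r)\,d\alpha$, and $\delta f_0,\delta y_0$ are the changes caused by $\chi$. By (M1), $M_r$ has nonnegative off-diagonal entries, and every entry of $M_r\mathbf 1$ lies in $[-L,L]$.

The transition matrix $\Psi(s,r)$ of this linear equation is entrywise nonnegative, because adding a large multiple of the identity makes $M_r$ nonnegative. Fix $s>0$ and a coordinate $i$. Let $J(r)$ be row $i$ of $\Psi(s,r)$. Then

$$
Z_{s,i}=J(0)\,\delta y_0+\int_0^sJ(r)\big(\delta f_0+\epsilon\mathbf 1+\Sigma\dot h_r\big)\,dr. \tag{4}
$$

Put $j(r)=J(r)\mathbf 1$ and $I=\int_0^sj(r)\,dr$. Since $J'=-JM$ and $J\ge0$, we have $|j'|\le Lj$. Also $j(s)=1$. If $j$ is largest at $r_*$, then

$$
I\ \ge\ j(r_*)\int_0^se^{-L|r-r_*|}\,dr\ \ge\ j(r_*)\int_0^se^{-Lr}\,dr\ \ge\ \frac{j(r_*)}{\lambda(s)}. \tag{5}
$$

For (a), every term of (4) is nonnegative, and $I\ge1/\lambda(s)$ by (5).

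For (b), assumption (M2) gives $\|J(r)\Sigma\|\le j(r)$. By (5), $j(0)\le\lambda(s)I$ and $\int_0^sj^2\le\lambda(s)I^2$. Two applications of the Cauchy–Schwarz inequality yield

$$
Z_{s,i}\ \ge\ I\Big[\epsilon-(\eta+\zeta\lambda(s))\|\chi\|-\sqrt{\lambda(s)}\,\|\dot h\|_{L^2}\Big]\ \ge\ I\Big[\epsilon-\frac{\|(\chi,h)\|}{\gamma(s)}\Big].
$$

This is nonnegative for $s\ge\tau$. ∎

By (M3), a higher evidence path enters $R_+$ no later and enters $R_-$ no earlier. Hence $S$ is a non-decreasing function of the path. By lemma C.1(a), $S$ is non-decreasing in $u$ and under positive perturbations of the noise.

### C.2 A directed Gaussian covariance inequality

**Lemma C.2.** *Give $\mathbb R^N$ the standard Gaussian measure. Let $E_+$ be a Borel up-set, let $E_-$ be a Borel down-set disjoint from $E_+$, and let $E_0$ be the complement of their union. Let $g:\mathbb R^N\to[0,1]$ be Lipschitz, and put $F=1_{E_+}+(1-g)1_{E_0}$. For every measurable non-decreasing $\psi:\mathbb R^N\to[0,1]$,*

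$$
-\operatorname{Cov}(F,\psi)\ \le\ \sqrt{\pi/8}\ \mathbb E\big[1_{E_0}\|\nabla g\|\big].
$$

*Proof.* For $0<r<1$, let $\psi_r(x)=\mathbb E[\psi(rx+\sqrt{1-r^2}\,\xi)]$, where $\xi$ is standard Gaussian. This function is smooth and non-decreasing, and it has bounded derivatives. Gaussian integration by parts gives

$$
\nabla\psi_r(x)=\frac{r}{\sqrt{1-r^2}}\,\mathbb E\big[\xi\,\psi(rx+\sqrt{1-r^2}\,\xi)\big].
$$

Since $0\le\psi\le1$ and $\mathbb E[(\xi_1)_+]=1/\sqrt{2\pi}$, we obtain $\|\nabla\psi_r\|\le r/\sqrt{2\pi(1-r^2)}$. The Ornstein–Uhlenbeck equation reads

$$r\,\partial_r\psi_r=\sum_i\big(x_i\partial_i\psi_r-\partial_i^2\psi_r\big).$$

On a line parallel to axis $i$, the sets $E_-,E_0,E_+$ are consecutive intervals, possibly empty. On them, $F$ equals $0$, $1-g$, and $1$, respectively. All jumps of $F$ along the line are therefore upward, so its distributional derivative satisfies $dF\ge-1_{E_0}\partial_ig\,dx_i$.

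Let $\varphi$ be the standard normal density. Integrating by parts along the line and using $\partial_i\psi_r\ge0$, we get

$$
\int F\,(x_i\partial_i\psi_r-\partial_i^2\psi_r)\,\varphi(x_i)\,dx_i=\int\partial_i\psi_r\,\varphi(x_i)\,dF\ \ge\ -\int1_{E_0}\,\partial_ig\,\partial_i\psi_r\,\varphi(x_i)\,dx_i .
$$

Integrate over the other coordinates and sum over $i$:

$$
\frac{d}{dr}\mathbb E[F\psi_r]\ \ge\ -\frac1r\,\mathbb E\big[1_{E_0}\langle\nabla g,\nabla\psi_r\rangle\big]\ \ge\ -\frac{\mathbb E[1_{E_0}\|\nabla g\|]}{\sqrt{2\pi(1-r^2)}}.
$$

In $L^2$, $\psi_r$ tends to $\mathbb E[\psi]$ as $r\to0$ and to $\psi$ as $r\to1$. Integrating over $r$ proves the claim, because $\int_0^1(1-r^2)^{-1/2}dr=\pi/2$. ∎

### C.3 Proof of theorem 3.1

Assume $u>v$. The case $u<v$ follows by reversing all signs and replacing $A$ by its complement. That operation exchanges $p$ with $1-p$ and $e_+$ with $e_-$. It also reverses the tie-breaking between $R_+$ and $R_-$, which plays no role below.

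Use the same noise for every utility difference $y$, and write $S_y$ for the resulting signed speed. Put

$$\mathcal E=\{S_v\in A\},\qquad p=\mathbb P[\mathcal E],\qquad \delta=\mathbb P[S_u\in A,\ S_v\notin A].$$

By monotonicity, $\delta$ is the left side of the theorem. We may assume $D(p)>0$. This forces $p>e_+$ and $1-p>e_-$.

Let $\sigma=1/(\tau+t_{\rm nd})$. The early-decision events at $v$ are $E_\pm=\{\pm S_v>\sigma\}$. Let $E_0$ be the complement of their union. Since $p>e_+$ and $1-p>e_-$, the half-line $A$ contains $(\sigma,\infty)$ and is disjoint from $(-\infty,-\sigma)$. In particular, $E_+\subset\mathcal E$ and $E_-\cap\mathcal E=\emptyset$.

**Step 1: A Lipschitz function of the noise.** Delete from $R_\pm$ all points with time less than $\tau$, and let $\widetilde S_y$ be the signed speed under this delayed rule. It is a non-decreasing function of $(Y_s)_{s\ge\tau}$. It equals $S_y$ unless the original rule decides before time $\tau$. Define

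$$
g=\frac1{u-v}\int_v^u1\{\widetilde S_y\in A\}\,dy .
$$

The set $\{y\in\mathbb R:\widetilde S_y\in A\}$ is an up-set. By lemma C.1(b), if it contains $y$, then it contains $y+\|(\chi,h)\|/\gamma(\tau)$ after the noise is perturbed by $(\chi,h)$. Applying this also to the opposite perturbation shows that $g$ is Lipschitz in the noise, with constant $1/(\gamma(\tau)(u-v))$.

On $E_0\cap\mathcal E$ we have $\widetilde S_v=S_v\in A$, so $g=1$.

Now consider the event $\mathcal N=(E_0\setminus\mathcal E)\cap\{g>0\}$. On it, $\widetilde S_u\in A$ and $S_u\ge S_v\ge-\sigma$. Hence either $S_u>\sigma$ or $S_u=\widetilde S_u$. In both cases $S_u\in A$, so

$$\mathbb P[\mathcal N]\le\delta. \tag{6}$$

**Step 2: A lower bound on the negative covariance.** Let $F=1_{E_+}+(1-g)1_{E_0}$. Step 1 gives $F1_{\mathcal E}=1_{E_+}$. It also gives $\mathbb E[F]\ge e_++(1-p-e_-)-\delta$. Therefore

$$
-\operatorname{Cov}(F,1_{\mathcal E})=p\,\mathbb E[F]-e_+\ \ge\ D(p)-\delta. \tag{7}
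$$

**Step 3: An upper bound on the negative covariance.** Let $\xi^{(n)}$ consist of $G$ and the normalized increments of $W$ over the dyadic intervals of length $2^{-n}$ in $[0,n]$. This is a standard Gaussian vector. The noise is the sum of a linear function of $\xi^{(n)}$ and an independent remainder. The coordinates of $\xi^{(n)}$ correspond to orthonormal positive perturbations.

It follows that $\psi_n=\mathbb P[\mathcal E\mid\xi^{(n)}]$ is non-decreasing in $\xi^{(n)}$. For each value of the remainder, $E_+$ is an up-set and $E_-$ is a down-set in $\xi^{(n)}$. The gradient of $g$ in $\xi^{(n)}$ has norm at most $1/(\gamma(\tau)(u-v))$. It vanishes almost everywhere on $\{g=0\}\cup\{g=1\}$, and $E_0\cap\{0<g<1\}\subset\mathcal N$.

Apply lemma C.2 conditionally on the remainder, and then average. Since $\psi_n$ is independent of the remainder, (6) gives

$$
-\operatorname{Cov}(F,\psi_n)\ \le\ \sqrt{\pi/8}\,\frac{\mathbb P[\mathcal N]}{\gamma(\tau)(u-v)}\ \le\ \frac\delta\kappa .
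$$

By martingale convergence, $\psi_n\to1_{\mathcal E}$ in $L^1$. Together with (7), this gives $D(p)-\delta\le\delta/\kappa$, which is the theorem. ∎

### C.4 Proofs of theorem 3.2 and proposition 3.3

*Proof of theorem 3.2.* We have $\mu(u,v)=\mathbb P[S>S']+\mathbb P[S\ge S']-1$ and $\mu(v,v)=0$. Subtract the expression at $u=v$ from the expression at $u$, and condition on $\omega$ and $S'$. Theorem 3.1, applied to $(S',\infty)$ and to $[S',\infty)$, gives the first inequality. The second follows from $\sqrt{8/\pi}/(1+\sqrt{8/\pi})>0.6$. ∎

*Proof of proposition 3.3.* For a single model, let $p_0=\mathbb P[S>S'\mid S']$ and $p_1=\mathbb P[S\ge S'\mid S']$. Then $p_1-p_0\le Q_v(0)$. A point $V$ drawn uniformly from $[p_0,p_1]$ is uniform on $[0,1]$.

(a) The quadratic in $D$ has discriminant

$$\Delta=1-2(e_++e_-)+(e_+-e_-)^2\in[1-2q,\,1].$$

When $\Delta>0$, both roots lie in $[0,1]$. Hence $D$ is $1$-Lipschitz and $\int_0^1D=\Delta_+^{3/2}/6$. It follows that $D(p_0)+D(p_1)\ge2D(V)-Q_v(0)$. Take expectations.

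(b) Let $t_{\rm nd},t'_{\rm nd}$ be the non-decision times of $S,S'$. Define $p_0$ as above, as if these two times were equal. Then $p_0$ depends only on the choice and the decision time of $S'$. If $V\in[5/12,2/3]$, then $p_0\in[1/3,2/3]$, so the latter event has probability at least $1/4$.

Independently, $|t_{\rm nd}-t'_{\rm nd}|\le w$ with probability at least $w/(w+\ell)$. To see this, cover the support by at most $1+\ell/w$ disjoint intervals of length at most $w$, and apply the Cauchy–Schwarz inequality.

Suppose both events occur. Restoring the true non-decision times changes the comparison only when $t$ lies in an interval of length $w$. Hence $\mathbb P[S>S'\mid\omega,S']\in[1/4,3/4]$. On this interval,

$$D(p)\ge p(1-p)-\tfrac18\max\{p,1-p\}\ge\tfrac3{32}.$$

Multiplying the three bounds proves (b).

(c) In the definition of the overlap, keep only the event that both trials come from the original mixture. The discarded terms are nonnegative. ∎

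### C.5 Proof of theorem 3.4

**Step 1: The decision time concentrates.** Fix a small $\epsilon\in(0,a/8)$. Gronwall's inequality and the Gaussian tail bound for the maximum of Brownian motion give a constant $b>0$ with the following property. For large $v$, with probability at least $1-e^{-bv}$,

$$
\sup_{s\le2a/v}\|Y_s-y_0-vs\mathbf 1\|_\infty\le\epsilon. \tag{8}
$$

On this event, $Y_s\ge y_0-\epsilon\mathbf 1$ for $s\le2a/v$. The region $R_-$ is closed, has down-set slices, and does not contain $(0,y_0)$. So it is not reached by time $2a/v$, provided that $\epsilon$ is small and $v$ is large.

The point $(s,y_0+\alpha\mathbf 1)$ lies in $R_+$ if $\alpha\ge a+\Lambda s$, and lies outside $R_+$ if $\alpha<a-\Lambda s$. For large $v$, the event (8) therefore implies

$$c=1\quad\text{and}\quad|vt-a|\le2\epsilon. \tag{9}$$

This proves (c). If $T<\infty$, it also gives $v\,\mathbb E_v[t]\to a$.

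**Step 2: The decision time does not concentrate too much.** We claim that for each $\alpha>0$,

$$
\limsup_{v\to\infty}Q_v(\alpha v^{-3/2})\le\alpha\sqrt{2\Gamma/a}. \tag{10}
$$

Put $w=\alpha v^{-3/2}$. By (9), and by slightly enlarging $\alpha$, it suffices to bound $\mathbb P_v[c=1,\ s<t\le s+w]$ uniformly over $s\in[a/(2v),3a/(2v)]$.

On the event (8), $f$ stays bounded along the path. The Brownian fluctuation over $[s,s+w]$ has order $\sqrt w$, which is $o(vw)$. Outside an event of probability $o(1)$, uniformly in $s$, we thus have $Y_r\le Y_s+\frac32vw\mathbf 1$ for all $r\in[s,s+w]$. If in addition $c=1$, $s<t\le s+w$, and $v\ge2\Lambda$, then

$$(s,Y_s)\notin R_+\quad\text{and}\quad(s,Y_s+2vw\mathbf 1)\in R_+ .$$

By lemma C.1(a), raising $v$ by $\epsilon'=2vw\lambda(s)$ then moves $(s,Y_s)$ into $R_+$. By monotonicity, the probability of this is at most the total variation distance between the laws of $Y_s$ at $v$ and at $v+\epsilon'$. By Girsanov's theorem and Pinsker's inequality, that distance is at most

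$$
\tfrac12\epsilon'\sqrt{\Gamma s}=vw(1+Ls)\sqrt{\Gamma/s}\ \le\ (1+o(1))\,\alpha\sqrt{2\Gamma/a}.
$$

This proves (10).

**Step 3: Conclusion.** Take $\tau=a'/v$ with $0<a'<a$. Then $v\gamma(\tau)^2\to a'$. Moreover, $q\to0$ by (9), and $Q_v(0)\to0$ by (10). Proposition 3.3(a) gives $\liminf\beta_v(\tau)\ge1/3$, and the same bound holds for any smaller $\tau$. Apply (3) and let $a'\uparrow a$ to obtain (a).

For (b), choose $\alpha$ with $\alpha\sqrt{2\Gamma/a}<1/12$. Proposition 3.3(b) gives $\liminf v^{3/2}\beta_v(\tau)>0$. Now apply (3). ∎

### C.6 Proof of theorem 3.5

The $i$-th summand of the objective is $\operatorname{sgn}(\theta^\top\xi_i)$, where the vectors $\xi_i=\operatorname{sgn}(S_{2i}-S_{2i-1})(x_{2i}-x_{2i-1})$ are i.i.d. It is a difference of two half-space indicators, and its mean is

$$M(\theta)=\mathbb E\big[\mu(u_x,u_{x'})\operatorname{sgn}((x-x')^\top\theta)\big].$$

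For a class of sets of VC dimension $d$, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/n})$ [23, theorem 8.3.23]. Combining this with the bounded differences inequality gives, with probability at least $1-\delta$,

$$M(\theta^*)-M(\widehat\theta_{\rm rank})=O\Big(\sqrt{(d+\log(1/\delta))/n}\Big).$$

By theorem 3.2, $\mu(u_x,u_{x'})$ has the sign of $u_x-u_{x'}$. Hence

$$M(\theta^*)-M(\theta)\ge\mathbb E\big[|\mu(u_x,u_{x'})|\,1\{\theta\text{ misorders }(x,x')\}\big].$$

The lower bound on $|\mu|$ in theorem 3.2 completes the proof. ∎

### C.7 Proof of theorem 4.1

Let $\rho=\min_z\rho_z$, which we may assume is positive. Condition on the start of a phase with $N\ge2$ surviving arms, including $z^*$. Draw an infinite i.i.d. sequence of responses for each arm in advance.

**Step 1: One comparison.** Let $z$ be the $i$-th best arm of $\mathcal Z$, where $i\ge\max\{2,N/8\}$. Let $y\in\{z,z^*\}$ be the arm with the larger time scale $\bar t_y$. Put $\mu=\mu(u_{z^*},u_z)$. Since $\mu(\cdot,\cdot)$ is antisymmetric, theorem 3.2 applies with $v=u_y$. It gives $\mu>0$ and

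$$
\mu^2/\bar t_y\ \ge\ 0.36\,\rho\min\{\Delta_i^2,\bar\gamma^{-2}\}\ \ge\ 0.36\,\rho N/(8H).
$$

Let $n_0=\lfloor B/(2KN\bar t_y)\rfloor$. By the exponential Markov inequality, each of the two arms completes fewer than $n_0$ responses with probability at most $e^{-n_0}$.

Let $V_n=\sum_{l\le n}\operatorname{sgn}(S_{z^*,l}-S_{z,l})$. By Hoeffding's lemma, $\exp(-\mu V_n+n\mu^2/2)$ is a supermartingale. Ville's maximal inequality gives

$$\mathbb P[V_n\le0\text{ for some }n\ge n_0]\le e^{-n_0\mu^2/2}.$$

This bound covers the random sample size used by the algorithm. Hence $z^*$ loses to $z$ with probability at most

$$
3e^{-n_0\mu^2/2}\ \le\ 3e^{1/2}\exp\big(-\rho B/(90KH)\big). \tag{11}
$$

**Step 2: One phase.** Suppose that $z^*$ has $l$ losses and is eliminated. Then some $r=\lceil N/2\rceil+1$ arms have at most $l$ losses each. The comparisons among these arms produce $r(r-1)/2$ losses, so $l\ge N/4$.

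Set aside the $\lfloor N/8\rfloor$ best surviving arms other than $z^*$. Then $z^*$ loses to at least $N/8$ of the remaining arms, and (11) applies to each of them. By Markov's inequality, $z^*$ is eliminated with probability at most eight times the bound in (11). Sum over the $K$ phases and use $24e^{1/2}<40$. ∎

### C.8 Proofs of theorems 5.1 and 5.2

*Proof of theorem 5.1.* Let $n=|\mathcal Z|$. In instance 1, set $u_1=u_0$ and $u_i=u_0-\sqrt{i/H_0}$ for $i\ge2$. Instance $j\ge2$ differs only in that $u_j=u_0+\sqrt{j/H_0}$. In instance $j$, each arm $i\ne j$ has rank at most $i+1$ and squared gap at least $(i+1)/H_0$. All $n$ instances therefore satisfy the complexity bound.

Under instance 1, let $B_j$ be the expected time spent on arm $j$. Let $T_j$ be the part of $B_j$ spent accumulating evidence. Let $N_j$ be the expected number of queries of arm $j$ that complete their non-decision time. Then

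$$T_j\le N_j\,\mathbb E_{u_j}[t]\quad\text{and}\quad B_j\ge T_j+N_jt_{\rm nd},$$

so $T_j\le\rho_j^*B_j$. Since $\sum_jB_j\le B$ and $\sum_{j=2}^n1/j\ge\frac12\log_2n$, some $j\ge2$ has $jB_j\le2B/\log_2n$.

By Girsanov's theorem and the chain rule, the Kullback–Leibler divergence of the oracle's observations under instance 1 from those under instance $j$ is

$$
\mathrm{KL}=\tfrac12\Gamma\big(2\sqrt{j/H_0}\big)^2T_j\ \le\ \frac{4\Gamma\rho_j^*B}{H_0\log_2n}.
$$

The two instances have different best arms. By the Bretagnolle–Huber inequality, their error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

*Proof of theorem 5.2.* Write $v=u_z$, $\tau=\tau_z$, and $\gamma=\gamma(\tau)$. Suppose that

$$\mathbb E_v\big[e^{t/(C\gamma^2)}\big]\le e^{1/2}. \tag{12}$$

Then $\bar t_z\le C\gamma^2+2t_{\rm nd}$. Jensen's inequality gives $\mathbb E_v[t]\le C\gamma^2/2$, so $\rho_z^*\le C\gamma^2/(C\gamma^2+2t_{\rm nd})$. Hence $\rho_z\ge\beta_v(\tau)^2\rho_z^*/C$. It remains to prove (12) and to bound the overlap.

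(a) The decision time is positive and finite. It has no atoms, because $t=s$ implies $|vs+W_s|=a(s)$. Let $\tau$ be its lower quartile. Then $\gamma^2=\tau$ and $\beta_v(\tau)^2\ge1/72$.

On the event $\{t\le\tau\}$, which has probability $1/4$, we have $a(\tau)\le|v|\tau+\sup_{s\le\tau}|W_s|$. Kolmogorov's maximal inequality then gives

$$a(\tau)\le|v|\tau+2\sqrt\tau.$$

Over any later window of length $16\tau$, the evidence moves by at least $16|v|\tau+4\sqrt\tau\ge2a(\tau)$ with probability more than $0.15$. Such a move forces a decision. Thus $\mathbb P_v[t>(1+16k)\tau]\le0.85^k$ for all $k\ge0$, which proves (12) with a universal $C$.

(b) Take $\tau=a/(2v)$. By appendix C.5, for large $v$ we have $\beta_v(\tau)\ge1/4$, $\gamma^2\ge a/(3v)$, and $\mathbb P_v[t>2a/v]\le e^{-bv}$. The left side of (12) is therefore at most

$$e^{6/C}+e^{3vT/(aC)-bv}.$$

For $C=\max\{24,\,6T/(ab)\}$ and large $v$, this is at most $e^{1/2}$.

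Finally, we verify the continuity used after the theorem. By Girsanov's theorem, $\mathbb P_u[t>s]$ is continuous in $u$. In case (a), $t$ has exponential tails uniformly in $u$, since the barriers lie within $\pm a(0)$. In case (b), $t\le T$. By dominated convergence, $\mathbb E_u[t]$ is continuous in $u$. ∎
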